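# Integral Functionals without Local Minimizers: A Sharp Smoothness Threshold on $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<\infty$, and write $p=k+\theta$ with $k$ an integer and $0<\theta\le 1$. For arcs in $X=\ell^p$, consider the problem

$$(P)\qquad\begin{cases}\text{minimize} & J(x)=\int_a^b\big[\tfrac1p\|\dot x(t)\|^p+V(x(t))\big]\,dt\\ \text{subject to} & x\in A^p_X,\quad x(a)=\xi,\quad x(b)=\eta .\end{cases}$$

The potential $V$ and its first $k$ derivatives are bounded, and $D^kV$ has modulus of continuity $O(\omega)$, where $\omega(\rho)/\rho^\theta$ is nonincreasing. If

$$\int_0^1\big(\rho^k\omega(\rho)\big)^{-1/p}\,d\rho$$

converges, we construct an arbitrarily small $V$ for which (P) has no local solution, on any interval and for any endpoints. If it diverges, then for every such $V$, every interval and every $\xi$, problem (P) is solvable for a residual set of $\eta$. In particular, for each $\gamma<1$ there is a complete conformally flat metric of class $C^{1,\gamma}$ on $\ell^2$ in which no two distinct points are joined by a shortest curve.

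*2020 MSC:* Primary 49J27; Secondary 49K27, 58B20.

*Key words:* Lagrange problem, Euler–Lagrange inclusion, local solution, Osgood condition, Hopf–Rinow theorem.

## 1. Introduction

A necessary condition in the calculus of variations describes an optimal arc that is assumed to exist. Lai [13] considers arcs in a Banach space $X$ with separable dual. To a local solution $z$ of a Lagrange problem he attaches an arc $\alpha$ in $X^*$ satisfying

$$(\dot\alpha(t),\alpha(t))\in\partial L_t(z(t),\dot z(t)).\tag{1.1}$$

One of the simplest Lagrangians in that setting is

$$L(x,v)=\tfrac1p\|v\|^p+V(x),\qquad x,v\in X=\ell^p,$$

where $V$ is bounded, Lipschitz and of class $C^1$. It is autonomous, coercive and strictly convex in $v$, and it is quasi locally Lipschitz in the sense of [13]. For this $L$, (1.1) is the Euler–Lagrange equation.

In $\mathbb R^n$, Tonelli's theorem would give a solution for all boundary data. In $\ell^p$ the potential term need not be weakly lower semicontinuous. This raises a question: *can the hypothesis "let $z$ be a local solution" be void for all intervals and all boundary data at once, and how much smoothness prevents this?*

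Failure for particular endpoints is classical. Grossman [11] and Atkin [2] found it on smooth complete Hilbert manifolds, where short geodesics still minimize. Ekeland [7] proved that on such a manifold, if connected, each point is joined by a minimal geodesic to every point of a residual set. Gomes and Nurbekyan [10] obtained existence results for sufficiently regular Lagrangians on Hilbert space. Recently Maier [14] showed that on a separable Hilbert manifold a smooth conformal change can produce minimizing geodesics between all pairs of points in a component.

The closest example of total failure known to me is Nazarov's complete length space without geodesics [15]. It lives in $c_0$, which is neither reflexive nor strictly convex. There are also differential equations with no solutions, constructed by Shkarin [17] and by Hájek and Johanis [12] following Godunov [9]. These concern general vector fields, with no variational structure imposed.

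We answer the question on every $\ell^p$, $1<p<\infty$. Let $p=k+\theta$ and $\omega$ be as in the abstract, put $\Omega(\rho)=\rho^k\omega(\rho)$, and consider the condition

$$\int_0^1\Omega(\rho)^{-1/p}\,d\rho<\infty .\tag{1.2}$$

The class $C^{k,\omega}$ contains a potential with no local solution at all if and only if (1.2) holds. When (1.2) fails, global solutions exist for generic endpoints (Theorems 1 and 2). Thus:

- for $\omega(\rho)=\rho^\gamma$ with $0<\gamma\le\theta$, total failure is possible exactly when $k+\gamma<p$;
- for $\omega(\rho)=\rho^\theta\log^\gamma(1/\rho)$ near $0$, with $\gamma\ge0$, it is possible exactly when $\gamma>p$.

In Hilbert space, a gradient with modulus $\rho\log^2(1/\rho)$ therefore guarantees generic solvability, while the modulus $\rho\log^{2+\epsilon}(1/\rho)$ does not guarantee a single local solution. Theorem 3 gives the same threshold for shortest curves of conformal metrics.

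The construction is suggested by the example $\int(a|x|+b\dot x^2)\,dt$ that closes [13], in which the optimal arc may rest on the ground before taking off. We force every candidate to land exactly in a potential well, take off, and land again. There are infinitely many directions for the flight, and none is best.

Three ingredients have earlier sources. Condition (1.2) is the finite landing, or dead core, condition known from Vázquez [18]. Improving an arc by shifting coordinates is the idea of Grossman's ellipsoid [11]. Placing independent obstructions in separate blocks, with one coordinate as a clock, follows the constructions for differential equations [12, 17]. The new step is to capture every minimizer, whatever its endpoints, in a single well.

## 2. Preliminaries and Definitions

All spaces are real, and $1/p+1/q=1$. We write $e_1,e_2,\dots$ for the unit vectors and $Q_i$ for the projection onto the coordinates with index $\ge i$. As in [13], $A^p_X$ consists of the arcs $x(t)=x(a)+\int_a^t\dot x$ with $\dot x\in L^p([a,b],X)$.

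A *variation* is an arc $h\in A_X^p$ with $h(a)=h(b)=0$ and $\|\dot h\|_\infty<\infty$. An admissible arc $z$ is a *local solution* if $J(z+h)\ge J(z)$ for all variations with $\|\dot h\|_\infty$ sufficiently small. A local minimizer for the norm of $A^p_X$ or the uniform norm, under any endpoint conditions, is a local solution in this sense for its own endpoints.

Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, vanishes exactly at $0$, and has $\omega(\rho)/\rho^\theta$ nonincreasing. Hence $\Omega$ is strictly increasing, and for $0<\lambda\le1$ and $\rho,\sigma>0$,

$$\Omega(\lambda\rho)\ge\lambda^p\Omega(\rho),\qquad \omega(\rho)\min\{1,(\sigma/\rho)^\theta\}\le\omega(\sigma).\tag{2.1}$$

Denote by $C^{k,\omega}$ the Banach space of $C^k$ functions with

$$\|V\|_\omega=\sum_{i=0}^k\sup\|D^iV\|+\sup_{x\ne y}\frac{\|D^kV(x)-D^kV(y)\|}{\omega(\|x-y\|)}<\infty .$$

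By (2.1), the space of functions with bounded derivatives of orders $0,\dots,k+1$ embeds continuously in $C^{k,\omega}$. Multiplication by such a function and composition with a continuous affine map are bounded operations on these spaces.

Put $K(v)=\|v\|^p/p$ on $\ell^p$ and $H(\alpha)=\|\alpha\|^q/q$ on $\ell^q$. We use four known facts.

**(A)** The function $K$ is of class $C^k$, and $D^kK$ is $\theta$-Hölder [5, Ch. V]. The Mazur maps $K'(v)=(|v_n|^{p-2}v_n)_n$ and $H'$ are mutually inverse and uniformly continuous on bounded sets. The same holds for the induced maps between $L^p([a,b],\ell^p)$ and $L^q([a,b],\ell^q)$ [3, Ch. 9].

**(B)** Every continuous $m$-linear form on $\ell^p$ with $m<p$ is weakly sequentially continuous (Pełczyński [16]; see also [1]).

**(C)** A locally Lipschitz function $\Theta$ on $\ell^p$ has a *Fréchet subgradient* at a dense set of points $y$ [4]. This is a functional $\pi$ with $\Theta(y+e)\ge\Theta(y)+\langle\pi,e\rangle-o(\|e\|)$.

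**(D)** A $C^1$ function bounded below on a Banach space has a minimizing sequence along which its derivative tends to zero [6].

**Lemma 1.** *Let $G$ be continuous on $[a,b]\times\ell^p$, with bounded continuous derivative $\partial_xG$. If $z$ is a local solution for $\int_a^b[K(\dot x)+G(t,x)]\,dt$, then $z$ and $\alpha=K'(\dot z)$ are of class $C^1$, and $\dot\alpha=\partial_xG(t,z)$.*

**Proof.** Use the variations $\varphi(t)e_n$ and the du Bois-Reymond lemma. Each coordinate of $K'(\dot z(t))-\int_a^t\partial_xG$ is constant almost everywhere. Thus $K'(\dot z)$ agrees almost everywhere with a $C^1$ arc $\alpha$ having the stated derivative, and $\dot z=H'(\alpha)$ is continuous. □

Put $\Delta(v',v)=K(v')-K(v)-\langle K'(v),v'-v\rangle\ge0$.

**Lemma 2.** *For each $\kappa>0$ there is $C_\kappa$ such that every coordinate projection $P$ satisfies*

$$\|P(v'-v)\|\le\kappa\|Pv\|+\big(C_\kappa\Delta(v',v)\big)^{1/p}.$$

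**Proof.** For scalars, $\Delta(x,y)$ is positive on the compact set where $x^2+y^2=1$ and $|x-y|\ge\kappa|y|$. By homogeneity, $|x-y|^p\le\kappa^p|y|^p+C_\kappa\Delta(x,y)$ for all $x,y$. Sum over the coordinates retained by $P$ and take $p$-th roots. □

**Lemma 3.** *Assume (1.2). Then $\Omega(\rho)/\rho^p\to\infty$ as $\rho\downarrow0$. Moreover, there is a continuous strictly increasing function $F$ with $F(0)=0$ such that*

$$x^p+\Omega(y)\ge F(x^{p-1}y)\quad(x,y\ge0),\qquad\int_0^1\frac{dg}{F(g)}<\infty .$$

**Proof.** The first assertion follows from $\rho\,\Omega(\rho)^{-1/p}\le\int_0^\rho\Omega^{-1/p}$.

Let $\Psi(\mu)=\mu\,\Omega(\mu)^{1/q}$ and $F=\Omega\circ\Psi^{-1}$. If $x^{p-1}y=\Psi(\mu)$, then $y\ge\mu$ or $x^p\ge\Omega(\mu)$. This proves the inequality. By (2.1),

$$\int_{\Psi(\mu/2)}^{\Psi(\mu)}\frac{dg}{F(g)}\le\frac{\Psi(\mu)}{\Omega(\mu/2)}\le2^p\mu\,\Omega(\mu)^{-1/p}\le2^{p+1}\int_{\mu/2}^{\mu}\Omega^{-1/p}.$$

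Summing over $\mu=2^{-n}$ gives integrability at $0$. □

**Lemma 4.**

*(i) If $\alpha_n\to\alpha$ weakly in $\ell^q$ and $\mu=\limsup\|\alpha_n-\alpha\|$, then $\limsup\|H'(\alpha_n)-H'(\alpha)\|\le\mu^{q-1}$.*

*(ii) If $V\in C^{k,\omega}$, $x_n\to x$ weakly in $\ell^p$ and $m=\limsup\|x_n-x\|$, then*

$$\limsup\|V'(x_n)-V'(x)\|\le\|V\|_\omega\, m^{k-1}\omega(m).$$

**Proof.** (i) Each coordinate converges. Hence for every $i$ the upper limit is at most $(\mu+\|Q_i\alpha\|)^{q-1}+\|Q_i\alpha\|^{q-1}$. Let $i\to\infty$.

(ii) Put $y_n=x_n-x$. By Taylor's formula, $V'(x_n)-V'(x)$ differs from

$$\sum_{i=2}^{k}\frac1{(i-1)!}D^iV(x)(y_n,\dots,y_n,\cdot)$$

by at most $\|V\|_\omega\|y_n\|^{k-1}\omega(\|y_n\|)$ in norm. Each term of the sum tends to zero in norm. Otherwise we could insert norming unit vectors in the last place, pass to a weakly convergent subsequence, and contradict (B). □

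## 3. Lagrange Problem with a Clock

In this section we assume (1.2). Let $Y=\ell^p$ and $0<r\le1$. For $u\in Y$ put

$$d_i(u)=\|Q_iu-8re_i\|,\qquad d(u)=\inf_i d_i(u).$$

The affine spaces $\{d_i=0\}$ will be the bottoms of the wells. They are separated, because

$$d_i(u)+d_j(u)\ge|u_j|+|u_j-8r|\ge8r\qquad(i<j).\tag{3.1}$$

In particular, $d(u)=d_j(u)$ whenever $d_j(u)\le4r$.

Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[2,\infty)$, and $\chi'>0$ in between. With $r_n=2^{-n}r$, define

$$\phi(\rho)=\sum_{n\ge0}\Omega(r_n)\chi(\rho/r_n),\qquad W(u)=\phi(d(u)).$$

The function $\phi$ is continuous and nondecreasing, $\phi(0)=0$, and $0\le W\le2\Omega(r)$.

**Lemma 5.** *There are $c_0,C_0>0$, independent of $r$, such that $\|W\|_\omega\le C_0$ and*

$$\phi(\rho)\ge c_0\Omega(\rho),\qquad\rho\phi'(\rho)\ge c_0\Omega(\rho)\qquad(0<\rho\le r).\tag{3.2}$$

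**Proof.** For (3.2), keep one term with $\rho/r_n\in[\frac23,\frac43]$ and use $\Omega(r_n)\ge(\frac34)^p\Omega(\rho)$.

By (A), the function $B(w)=1-\chi(\|w\|)$ has bounded derivatives up to order $k$, and $D^kB$ is $\theta$-Hölder. By (3.1),

$$W=\phi(2r)-\sum_{n\ge0}\sum_{i\ge1}W_{n,i},\qquad W_{n,i}(u)=\Omega(r_n)\,B\Big(\frac{Q_iu-8re_i}{r_n}\Big),$$

and the inner sums are locally finite.

The derivatives of $W_{n,i}$ of orders $1,\dots,k$ are bounded by $C\omega(r_n)$. They vanish unless $r_n/2<d_i(u)<2r_n$, which at any point holds for at most two pairs $(n,i)$. Hence the series in $n$ converges uniformly together with its first $k$ derivatives, with bounds independent of $r$. Finally, if $\sigma=\|u-u'\|$, then (2.1) gives

$$\|D^kW_{n,i}(u)-D^kW_{n,i}(u')\|\le C\omega(r_n)\min\{1,(\sigma/r_n)^\theta\}\le C\omega(\sigma),$$

and at most four pairs $(n,i)$ contribute. □

To make later coordinates cheaper than earlier ones, put

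$$R(u)=r^{p+1}\sum_{n\ge1}2^{-n}\sin^{2k}\Big(\frac{\pi u_n}{8r}\Big).$$

Then $0\le R\le r^p$. The derivatives of $R$ up to order $k+1$ are $O(r^\theta)$, so $\|R\|_\omega\to0$ as $r\to0$.

Let $S$ be the isometric shift $Se_n=e_{n+1}$. Suppose that $u=u^-+8re_j+w$, where $Q_ju^-=0$, $Q_jw=w$ and $\|w\|\le r$. The function $\sin^{2k}$ is even, $\pi$-periodic and increasing on $[0,\pi/8]$. Therefore

$$R(u)=R(u^-)+R(w),\qquad R(Sw)=\tfrac12R(w),\qquad\langle R'(u),w\rangle\ge0,\tag{3.3}$$

and $R(w)>0$ unless $w=0$.

For $\Lambda\ge1$, a *$\Lambda$-clock* is a $C^1$ bijection $s:[a,b]\to[0,1]$ with $1/\Lambda\le|\dot s|\le\Lambda$. Note that then $b-a\le\Lambda$.

**Proposition.** *Assume (1.2), and let $\Lambda\ge1$ and $\varepsilon>0$. There is $U\in C^{k,\omega}(\mathbb R\times Y)$, with $\|U\|_\omega\le\varepsilon$ and $\partial_sU=0$ for $s\notin[0,1]$, having the following property. Let $s$ be any $\Lambda$-clock, and put*

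$$I(u)=\int_a^b[K(\dot u(t))+U(s(t),u(t))]\,dt .$$

*For every $u\in C^1([a,b],Y)$ with $\|\dot u\|_\infty\le1$ there is a variation $h$ such that*

$$\|\dot h\|_\infty\le2\|\dot u\|_\infty+\varepsilon,\qquad I(u+h)<I(u).\tag{3.4}$$

**Proof.** We choose the constants in the following order. Put

$$\kappa=\frac1{12\Lambda^2},\qquad\delta=\frac1{41\Lambda^2},\qquad C_1=\Lambda\big((32\Lambda)^p+2\big).$$

Take a positive integer $N$ with $\Lambda^{1/q}(C_\kappa C_1/N)^{1/p}\le\delta$, and let $\tau=1/(9N\Lambda)$.

Divide $[\frac13,\frac23]$ into $N$ equal closed intervals $Z_1,\dots,Z_N$. Choose a smooth $\beta:\mathbb R\to[0,1]$, supported in $[\frac14,\frac34]$, which equals $1$ on the two outer thirds of each $Z_n$ and vanishes at the midpoint of each $Z_n$. By Lemma 5 there is $c\in(0,1]$ with $\|c\beta(s)W(u)\|_\omega\le\varepsilon/2$ for all $r$. Put $c_1=\min\{1,cc_0/2\}$.

By Lemma 3, we can finally take $r$ so small that

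$$32\Lambda r\le\varepsilon,\qquad2\Omega(r)\le1,\qquad r^p\le c/2,\qquad r^pC_0+\|R\|_\omega\le\varepsilon/2,$$

and

$$C_1r^p<\tau cc_0\delta^p\,\Omega(r),\qquad2\int_0^r\frac{dg}{F(g)}<c_1\tau .\tag{3.5}$$

Define

$$U(s,u)=(c\beta(s)-r^p)W(u)+R(u).$$

Only (3.4) remains to be proved. Suppose that for some clock $s$ and some arc $u$ there is no such $h$.

*Step 1. An estimate for the action.* Let $\bar u$ be the affine arc with the endpoints of $u$, and let $v$ be its velocity, so that $\|v\|\le\|\dot u\|_\infty$. Put $\zeta(s)=\min\{1,4s,4-4s\}$ and

$$\tilde u=\bar u+8r\,\zeta(s)\,e_i .$$

The variation $\tilde u-u$ satisfies the first inequality of (3.4), so $I(u)\le I(\tilde u)$.

Wherever $\beta(s(t))\ne0$ we have $W(\tilde u)\le\phi(\|Q_i\bar u\|)$, which tends to zero uniformly as $i\to\infty$. Also $K(\dot{\tilde u})\le K(v)+(|v_i|+32\Lambda r)^p$. Letting $i\to\infty$ gives

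$$I(u)\le(b-a)\big[K(v)+(32\Lambda r)^p+r^p\big].$$

Since $U\ge c\beta W-r^p$ and $\int_a^b(\dot u-v)\,dt=0$, it follows that

$$\int_a^b\big[\Delta(\dot u,v)+c\beta(s)W(u)\big]\,dt\le C_1r^p.\tag{3.6}$$

*Step 2. Capture in one well.* By (3.6), one of the intervals $T=s^{-1}(Z_n)$ satisfies $\int_T\Delta(\dot u,v)\,dt\le C_1r^p/N$. Let $T^-$ and $T^+$ be the preimages of the outer thirds of this $Z_n$. Then $|T^\pm|\ge\tau$ and $|T|\le3\Lambda^2\tau\le\Lambda$. Lemma 2 and Hölder's inequality give, for every coordinate projection $P$,

$$\int_T\|P(\dot u-v)\|\,dt\le\frac\tau4\|Pv\|+\delta r.\tag{3.7}$$

We deduce the following statement.

$(*)$ *If $\|Pu(t_1)-Pu(t_2)\|\le2\delta r$ for some $t_1,t_2\in T$ with $|t_1-t_2|\ge\tau/2$, then $Pu(T)$ has diameter at most $(1-\delta)r$.*

Indeed, (3.7) gives $\frac\tau2\|Pv\|\le3\delta r+\frac\tau4\|Pv\|$, so $\tau\|Pv\|\le12\delta r$. Using (3.7) again,

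$$\int_T\|P\dot u\|\,dt\le(36\Lambda^2+4)\delta r\le\tfrac{40}{41}r\le(1-\delta)r .$$

Now let $\Gamma=\{t\in T^-\cup T^+:d(u(t))\le\delta r\}$. On the rest of $T^-\cup T^+$ we have $\beta(s)=1$ and $W(u)\ge c_0\delta^p\Omega(r)$. By (3.5) and (3.6), that set has measure less than $\tau$. Hence $|\Gamma|>\tau$.

For each $t\in\Gamma$, (3.1) gives a unique index $i(t)$ with $d_{i(t)}(u(t))\le\delta r$. These indices are bounded, because $Q_iu\to0$ uniformly on $[a,b]$. Let $j$ be the largest of them. Then

$$|u_j(t)-8r|\le\delta r\ \text{ if } i(t)=j,\qquad|u_j(t)|\le\delta r\ \text{ if } i(t)<j .$$

One of these two parts of $\Gamma$ has measure greater than $\tau/2$, and so contains two points at distance at least $\tau/2$. By $(*)$, the coordinate $u_j$ oscillates by at most $r$ on $T$. The first part is nonempty, so the second is empty.

Thus $i(t)=j$ throughout $\Gamma$, and $(*)$ applies with $P=Q_j$. We conclude that

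$$w(t):=Q_ju(t)-8re_j\quad\text{satisfies}\quad\|w(t)\|\le r\quad\text{for all }t\in T .$$

In particular, $W(u)=\phi(\|w\|)$ on $T$, and (3.3) applies there.

*Step 3. Two exact landings.* We claim that $w$ has a zero in each of $T^-$ and $T^+$.

By our supposition $u$ is a local solution for $I$, so Lemma 1 applies. The function $g=\langle K'(\dot u),w\rangle=\langle K'(\dot w),w\rangle$ is therefore of class $C^1$ on $T$, and

$$|g|\le\|\dot w\|^{p-1}\|w\|\le r .$$

Suppose that $w$ has no zero in $T^-$. On $T^-$, Lemma 1, (3.2), (3.3) and Lemma 3 give

$$\begin{aligned}\dot g&=\|\dot w\|^p+(c-r^p)\|w\|\,\phi'(\|w\|)+\langle R'(u),w\rangle\\&\ge c_1\big(\|\dot w\|^p+\Omega(\|w\|)\big)\ge c_1F(|g|).\end{aligned}$$

The middle expression is positive, so $g$ is strictly increasing and vanishes at most once. Therefore

$$c_1\tau\le\int_{T^-}\frac{\dot g}{F(|g|)}\,dt\le2\int_0^r\frac{dg}{F(g)},$$

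contrary to (3.5). The same argument applies to $T^+$.

*Step 4. No flight is optimal.* Let $T'$ be the interval between a zero of $w$ in $T^-$ and a zero in $T^+$.

Suppose first that $w\not\equiv0$ on $T'$. Put $h=Sw-w$ on $T'$ and $h=0$ elsewhere. This is a variation with $\|\dot h\|_\infty\le2\|\dot u\|_\infty$. It changes neither $K(\dot u)$ nor $W(u)$, so by (3.3),

$$I(u+h)-I(u)=-\frac12\int_{T'}R(w)\,dt<0 .$$

This contradicts our supposition.

Suppose next that $w\equiv0$ on $T'$. The function $\beta\circ s$ has a zero inside $T'$, so $c\beta(s)\le r^p/2$ on some subinterval. Take a Lipschitz function $\varphi$ supported in that subinterval, with $0\le\varphi\le1$ and $\varphi=1$ on an interval of length $\tau'>0$. For $h=\rho\varphi e_j$ with $0<\rho\le r$, we obtain from (3.2), (3.3) and $2k\ge p$ that

$$\begin{aligned}I(u+h)-I(u)&=\int_{T'}\Big[\frac{\rho^p|\dot\varphi|^p}{p}+(c\beta(s)-r^p)\phi(\rho\varphi)+R(\rho\varphi e_j)\Big]dt\\&\le C\rho^p-\tfrac12r^p\tau'c_0\,\Omega(\rho),\end{aligned}$$

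where $C$ does not depend on $\rho$. By Lemma 3 this is negative for small $\rho$, and then also $\|\dot h\|_\infty\le\varepsilon$. This is again a contradiction. □

## 4. Nonexistence and Existence of Solutions

**Theorem 1.** *Let $X=\ell^p$, let $\omega$ be as in Section 2, and assume (1.2). For every $\varepsilon>0$ there is $V\in C^{k,\omega}(X)$ with $\|V\|_\omega<\varepsilon$ such that (P) has no local solution for any $a<b$ and any $\xi,\eta\in X$.*

**Proof.** Relabel the coordinates so that $X$ is the $\ell^p$-sum $\mathbb R\oplus Y\oplus Y\oplus\cdots$, and write $x=(s,u^1,u^2,\dots)$. Let $(\sigma_n,\sigma_n',\Lambda_n)_{n\ge1}$ list all triples consisting of rationals $\sigma<\sigma'$ and a positive integer $\Lambda$, each triple infinitely often.

Put $V_0(x)=\lambda\arctan s$, where $\lambda>0$ is so small that $\|V_0\|_\omega<\varepsilon/2$. Let $U_n$ be given by the Proposition for $\Lambda_n$ and a number $\varepsilon_n\in(0,1/n]$, and put

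$$V_n(x)=U_n\Big(\frac{s-\sigma_n}{\sigma_n'-\sigma_n},\,u^n\Big).$$

Since $\partial_sV_n=0$ for $s\notin[\sigma_n,\sigma_n']$, we can take $\varepsilon_n$ so small that

$$\|V_n\|_\omega\le2^{-n-1}\varepsilon,\qquad|\partial_sV_n|\le2^{-n-1}\partial_sV_0 .$$

Then $V=\sum_{n\ge0}V_n$ satisfies $\|V\|_\omega<\varepsilon$, and $\partial_sV>0$ everywhere.

Suppose that $z=(s,u^1,u^2,\dots)$ is a local solution on $[a,b]$. By Lemma 1, $z$ is of class $C^1$ and $|\dot s|^{p-2}\dot s$ is strictly increasing. Hence there is a subinterval $[a',b']$ on which $\dot s\ne0$ and whose image under $s$ has rational endpoints. For infinitely many $n$, the function $(s-\sigma_n)/(\sigma_n'-\sigma_n)$ is then a $\Lambda_n$-clock on $[a',b']$.

The set $\dot z([a,b])$ is compact, so $\|\dot u^n\|_\infty\to0$. For large $n$ of the above kind, the Proposition gives a variation $h_n$ of $u^n$ on $[a',b']$, which we extend by zero. Apart from its own kinetic term, the block $u^n$ enters $J$ only through $V_n$. Therefore

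$$J(z+h_n)<J(z),\qquad\|\dot h_n\|_\infty\le2\|\dot u^n\|_\infty+\frac1n\longrightarrow0 .$$

So $z$ is not a local solution. □

For the converse, fix $a<b$ and $\xi$, and let $\Theta(\eta)$ be the infimum in (P). The first step below is the value-function method of Ekeland and Lebourg [7, 8]. The Euler–Lagrange system need not have unique solutions under our hypotheses. We therefore apply Osgood's argument to the loss of compactness of a minimizing sequence.

**Theorem 2.** *Let $X=\ell^p$, let $\omega$ be as in Section 2, and assume that the integral in (1.2) diverges. Let $V\in C^{k,\omega}(X)$, $a<b$ and $\xi\in X$. Then (P) has a global solution for every $\eta$ in a dense $G_\delta$ subset of $X$. This subset contains every point where $\Theta$ has a Fréchet subgradient.*

**Proof.** *Step 1. The set of endpoints.* Let $A_0$ be the space of arcs in $A_X^p$ vanishing at both ends, with norm $\|\dot h\|_p$. Put $\lambda(t)=(t-a)/(b-a)$ and

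$$\Phi(y,h)=J\big((1-\lambda)\xi+\lambda y+h\big),\qquad(y,h)\in X\times A_0 .$$

The map $V'$ is bounded and uniformly continuous. Together with (A), this shows that $\Phi$ is of class $C^1$, with derivative bounded and uniformly continuous on bounded sets.

For $0<\delta\le1$, call $h$ a *$\delta$-minimizer at $y$* if $\Phi(y,h)\le\Theta(y)+\delta$. Since $V$ is bounded, these $h$ stay bounded when $y$ does. In particular $\Theta$ is locally Lipschitz.

Let $G_n$ be the set of $y$ such that, for some $\delta$,

$$\operatorname{diam}\{\partial_y\Phi(y,h):h\text{ is a $\delta$-minimizer at }y\}<1/n .$$

For $y'$ near $y$, every $\delta/2$-minimizer at $y'$ is a $\delta$-minimizer at $y$. By uniform continuity of $\partial_y\Phi$, the set $G_n$ is open.

Suppose that $\Theta$ has a Fréchet subgradient $\pi$ at $y$. Given $\epsilon>0$, there is $\rho>0$ such that for $\|e\|=\rho$, every $\delta\le1$ and every $\delta$-minimizer $h$ at $y$,

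$$\Theta(y)+\langle\pi,e\rangle-\epsilon\rho\le\Phi(y+e,h)\le\Theta(y)+\delta+\langle\partial_y\Phi(y,h),e\rangle+\epsilon\rho .$$

Hence $\|\pi-\partial_y\Phi(y,h)\|\le2\epsilon+\delta/\rho$, and so $y\in G:=\bigcap_nG_n$. By (C), $G$ is a dense $G_\delta$ set.

*Step 2. Approximate costates.* Fix $\eta\in G$. By (D) there is a minimizing sequence $h_n$ with $\partial_h\Phi(\eta,h_n)\to0$. Let $z_n$ be the corresponding admissible arcs.

By the Hahn–Banach theorem, $\partial_h\Phi(\eta,h_n)$ has the form $h\mapsto\int_a^b\langle\nu_n,\dot h\rangle\,dt$, where $\nu_n\to0$ in $L^q([a,b],\ell^q)$. As in Lemma 1, there are $C^1$ arcs $\alpha_n$ with

$$K'(\dot z_n)=\alpha_n+\nu_n,\qquad\dot\alpha_n=V'(z_n).$$

Integration by parts gives

$$\partial_y\Phi(\eta,h_n)=\alpha_n(b)+\frac1{b-a}\int_a^b\nu_n\,dt .$$

The left side is a Cauchy sequence, because $\eta\in G$. Thus $\alpha_n(b)$ converges in norm.

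The arcs $\alpha_n$ are uniformly bounded and uniformly Lipschitz. Applying the Arzelà–Ascoli theorem to each coordinate, we may assume that $\alpha_n(t)\to\alpha(t)$ weakly for every $t$, with $\alpha$ Lipschitz. By (A),

$$\dot z_n-H'(\alpha_n)\to0\quad\text{in }L^p([a,b],X).\tag{4.1}$$

Since $H'$ acts coordinatewise, $z_n(t)$ converges weakly, for every $t$, to

$$z(t)=\eta-\int_t^bH'(\alpha).$$

*Step 3. Strong convergence.* Consider the bounded measurable functions

$$m(t)=\limsup\|z_n(t)-z(t)\|,\qquad\mu(t)=\limsup\|\alpha_n(t)-\alpha(t)\| .$$

With $C=2\|V\|_\omega$, put

$$\Pi(t)=C\int_t^bm^{k-1}\omega(m),\qquad M(t)=\int_t^b\Pi^{q-1}.$$

Let $\tilde\alpha(t)=\alpha(b)-\int_t^bV'(z)$. Lemma 4(ii) and Fatou's lemma give $\limsup\|\alpha_n(t)-\tilde\alpha(t)\|\le\Pi(t)/2$. By weak lower semicontinuity of the norm, also $\|\alpha(t)-\tilde\alpha(t)\|\le\Pi(t)/2$. Hence $\mu\le\Pi$. Lemma 4(i), (4.1) and Fatou's lemma then give $m\le M$.

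Since $M$ is nonincreasing,

$$\frac{\Pi(t)^q}{q}=C\int_t^b\Pi^{q-1}m^{k-1}\omega(m)\le C\,M(t)^k\omega(M(t)).$$

Consequently

$$|\dot M|=\Pi^{q/p}\le\big(qC\,\Omega(M)\big)^{1/p},\qquad M(b)=0 .$$

If $M(t)>0$ for some $t$, integration would give $\int_0^{M(t)}\Omega^{-1/p}\le(qC)^{1/p}(b-t)$. This is impossible, because the integral diverges.

Thus $M$, $\Pi$ and $\mu$ vanish identically. By (4.1) and dominated convergence, $z_n\to z$ in $A^p_X$. Hence $z$ is admissible and $J(z)=\Theta(\eta)$. □

We next pass to shortest curves by the classical principle of Maupertuis. For $V\in C^{k,\omega}(X)$ with $\sup|V|<1/q$, put $f=(1+qV)^{1/q}$, and give a rectifiable curve the length $\int f(x)\|dx\|$. The resulting distance is bi-Lipschitz equivalent to the norm distance, so it is complete. For $p=2$ it is the distance of the Riemannian metric $(1+2V)\langle\cdot,\cdot\rangle$.

**Theorem 3.** *Let $X=\ell^p$, and let $\omega$ be as in Section 2.*

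*(i) If (1.2) holds, there are such $V$, with $\|V\|_\omega$ arbitrarily small, for which no two distinct points are joined by a shortest curve.*

*(ii) If (1.2) fails, then for every such $V$ and every $\xi\in X$, the points joined to $\xi$ by a shortest curve are dense in $X$.*

**Proof.** Young's inequality gives

$$L(x,v)+\frac1q\ge f(x)\|v\|,\tag{4.2}$$

with equality when $\|v\|^p=f(x)^q$. Lipschitz curves in $\ell^p$ are integrals of their derivatives. Hence every nonconstant rectifiable curve has a parametrization in $A^p_X$ for which equality holds almost everywhere.

(i) By (4.2), a shortest curve parametrized in this way solves (P) for its own interval and endpoints. Take $V$ from Theorem 1.

(ii) Let $\Theta_T$ be the value function for the interval $[0,T]$. By the preceding remarks,

$$\operatorname{dist}(\xi,\eta)=\inf_{T>0}\big(\Theta_T(\eta)+T/q\big)\qquad(\eta\ne\xi).$$

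Rescaling time gives $\Theta_T(\eta)=T^{1-p}\inf_x\int_0^1[K(\dot x)+T^pV(x)]\,dt$, which is continuous in $T$ because $V$ is bounded. Moreover,

$$\Theta_T(\eta)+T/q\ge T^{1-p}K(\eta-\xi)+T\big(1/q-\sup|V|\big).$$

So the infimum over $T$ is attained.

By (C), the function $\operatorname{dist}(\xi,\cdot)$ has a Fréchet subgradient at a dense set of points $\eta\ne\xi$. Fix such a point and an optimal $T$. The function $\Theta_T+T/q$ majorizes $\operatorname{dist}(\xi,\cdot)$ and agrees with it at $\eta$, so it also has a Fréchet subgradient there. Theorem 2 gives a solution of (P) on $[0,T]$, and by (4.2) this solution is a shortest curve. □

The example in [13] is treated by solving the Euler–Lagrange inclusion. We close by showing what that procedure yields for the potential of Theorem 1.

**Example.** Let $p=2$ and $\omega(\rho)=\rho^\gamma$ with $0<\gamma<1$. Let $V$ be the potential constructed in Theorem 1, and let $\xi,\eta\in\ell^2$ have finite support. Consider the problem

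$$\text{minimize}\quad\int_0^1\big[\tfrac12\|\dot x\|^2+V(x)\big]dt\qquad\text{subject to}\quad x(0)=\xi,\quad x(1)=\eta .$$

**Solution.** If $u\in Y$ has $u_i=0$, then $W(u+\rho e_i)$ and $R(u+\rho e_i)$ are even in $\rho$ near $0$. Hence the partial derivative of $V$ in any coordinate other than $s$ vanishes wherever that coordinate is zero.

Let $X_n$ be increasing finite-dimensional coordinate subspaces with dense union, each containing $\xi$, $\eta$ and the $s$-axis. Then $\nabla V(X_n)\subset X_n$. By Tonelli's theorem, $J$ has a minimizer $z_n$ among the admissible arcs in $X_n$. Since $X_n$ is invariant, $z_n$ satisfies the full equation

$$\ddot z_n=\nabla V(z_n),\qquad z_n(0)=\xi,\quad z_n(1)=\eta .$$

The projections onto $X_n$ of any admissible arc converge to it in $A^2_X$, so $J(z_n)\to\inf J$.

Consequently, for a dense set of endpoint pairs there is a minimizing sequence consisting of exact $C^2$ solutions of the Euler–Lagrange equation. By Theorem 1, none of them is a local solution on any subinterval.

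## References

1. R. Alencar and K. Floret, *Weak-strong continuity of multilinear mappings and the Pełczyński–Pitt theorem*, J. Math. Anal. Appl., **206** (1997), 532–546.
2. C. J. Atkin, *The Hopf–Rinow theorem is false in infinite dimensions*, Bull. London Math. Soc., **7** (1975), 261–266.
3. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.
4. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., **303** (1987), 517–527.
5. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.
6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.
7. I. Ekeland, *The Hopf–Rinow theorem in infinite dimension*, J. Differential Geom., **13** (1978), 287–301.
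8. I. Ekeland and G. Lebourg, *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces*, Trans. Amer. Math. Soc., **224** (1976), 193–216.
9. A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl., **9** (1975), 53–55.
10. D. Gomes and L. Nurbekyan, *On the minimizers of calculus of variations problems in Hilbert spaces*, Calc. Var. Partial Differential Equations, **52** (2015), 65–93.
11. N. Grossman, *Hilbert manifolds without epiconjugate points*, Proc. Amer. Math. Soc., **16** (1965), 1365–1371.
12. P. Hájek and M. Johanis, *On Peano's theorem in Banach spaces*, J. Differential Equations, **249** (2010), 3342–3351.
13. H.-C. Lai, *Integral functional and Euler–Lagrange inclusion*, RIMS Kôkyûroku, **1031** (1998), 14–28.
14. L. Maier, *On conformal flexibility of completeness and minimizing geodesics on Hilbert manifolds*, arXiv:2607.24508 (2026).
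15. F. Nazarov, answer to the question *Intrinsic metric with no geodesics*, MathOverflow.
16. A. Pełczyński, *A property of multilinear operations*, Studia Math., **16** (1957), 173–182.
17. S. A. Shkarin, *On Osgood theorem in Banach spaces*, Math. Nachr., **257** (2003), 87–98.
18. J. L. Vázquez, *A strong maximum principle for some quasilinear elliptic equations*, Appl. Math. Optim., **12** (1984), 191–202.
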